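# Limits of smoothing in multivariate monotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed monotonic regression (SMR) adds a penalty on differences of fitted values to the monotonic regression (MR) problem. Burdakov and Sysoev proposed extending it to partially ordered data. We determine what this extension achieves for $n$ observations with Gaussian noise on a lattice in dimension $d\ge3$, when the response function is monotonic and Lipschitz. The minimax mean squared error is then of order $n^{-2/(d+2)}$. We prove that no convex, translation-invariant penalty on pairwise differences, of range at most a small multiple of $n^{-1/(2d)}$, improves on the worst-case rate $n^{-1/d}$ of the unsmoothed MR. This holds even if the entire penalty is chosen with knowledge of the data and the response function. Up to a logarithmic factor, one fixed, strictly increasing response function defeats all these penalties. For the quadratic nearest-neighbour penalty, we find the order of the worst-case error at every parameter value. For the $q$-th power of the Laplacian, we find the best worst-case rate up to logarithms, and show that the monotonicity constraints, although correct, cost a power of $n$ exactly when $q<d/2$. For $q=1$ and $d\ge4$, they do so even for a linear response function with one irrelevant variable.

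**Keywords:** Monotonic regression, regularization, partial order, convex penalty, majorization, minimax rate.

## 1 Introduction

Monotonic regression (MR) fits a monotonic function to data by least squares. Its solutions are step functions. To smooth them, Burdakov and Sysoev [4] penalized the differences of neighbouring fitted values and gave a fast algorithm for one explanatory variable. The resulting smoothed monotonic regression (SMR) predicts well in experiments [17]. Their paper ends by proposing the following extension to a partial order given by a set of pairs $E$:

$$\min_{x\in R^n}\ \sum_i w_i(x_i-a_i)^2+\sum_{(i,j)\in E}\mu_{ij}(x_i-x_j)^2,\qquad\text{s.t. } x_i\le x_j,\ \forall (i,j)\in E. \tag{1}$$

They ask for efficient algorithms for (1). We address the question behind that one: does (1) estimate a smooth monotonic function better than the MR does?

Let $[i,j]$ denote a segment of integers. Let $V=[1,N]^d$ with $d\ge3$, and let $n=N^d$. We observe

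$$a_i=\theta_i+\epsilon_i,\qquad \theta_i=\chi(i/N),\qquad i\in V,$$

where the $\epsilon_i$ are independent standard normal variables. All weights $w_i$ equal one. Let $K$ be the cone of vectors that are non-decreasing in each coordinate of $i$. The monotonic Lipschitz signals form the set

$$\Theta=\{\theta:\ 0\le\theta_{i+e_k}-\theta_i\le 1/N\ \text{ whenever } i,\,i+e_k\in V\}.$$

We write $|x|_n^2=\|x\|^2/n$ and call $R(x,\theta)=\mathbb E|x-\theta|_n^2$ the *risk* of an estimator $x$. The minimax risk over $\Theta$ is of order $n^{-2/(d+2)}$.

A *pairwise penalty of range $D$* is a function

$$\Phi(x)=\sum_{0<\|v\|_\infty\le D}\ \ \sum_{i:\ i,\,i+v\in V}\varphi_v(x_{i+v}-x_i), \tag{2}$$

where the $\varphi_v:R\to(-\infty,\infty]$ are arbitrary convex functions. A *fit of range $D$* is a vector that minimizes $\|x-a\|^2+\Phi(x)$ over $K$, with a finite value, for some such $\Phi$. This covers (1) when the penalty parameters depend only on $j-i$ and vanish beyond distance $D$. It also covers anisotropic total variation, Huber and $p$-Laplacian penalties, and Lipschitz bounds on the increments.

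Our main result, Theorem 5, says that all these methods fail together. There is a strictly increasing $\theta\in\Theta$ such that, with high probability, *every* fit of range $c\sqrt N$ has squared error at least $cn^{-1/d}$. Hence neither cross-validation nor an oracle choice of the functions $\varphi_v$ can help. The rate $n^{-1/d}$ is already attained with no penalty at all.

The loss is caused by the constraints. Let $L$ be the Laplacian of the grid graph on $V$, so that $x^TLx$ is the sum of squared differences over neighbouring points. For an integer $q\ge1$, consider

$$\min_{x\in K}\ \|x-a\|^2+\mu\,x^TL^qx. \tag{3}$$

For $q=1$, this is the nearest-neighbour SMR problem. With the best $\mu$, the worst-case risk over $\Theta$ is $N^{-2\kappa/(\kappa+1)}$ up to logarithms, where

$$\kappa=\min\{q,\,d/2\}\ \text{ for (3)},\qquad \kappa=\min\{2q,\,d/2\}\ \text{ for (3) without constraints}.$$

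In this sense, the constraints halve the order of the penalty (Theorem 7). For $d=3$ and $q=1$, they turn the optimal rate $n^{-2/5}$ into $n^{-1/3}$. For $d\ge4$ and $q=1$, a polynomial loss occurs even for $\chi(t)=t_1+\dots+t_{d-1}$ (Theorem 9).

Each of the two ingredients of (1) has been analysed separately. On lattices, the MR has risk $n^{-1/d}$ up to logarithms, which is minimax for bounded monotonic signals [5, 8]. Unconstrained Laplacian smoothing is minimax over Sobolev classes for $d\le3$ [16]. Their combination has been studied in one dimension [14, 17], and as a projection in a smoothness norm [11]. Computational work on related models includes [1, 15].

Least squares can be suboptimal over large classes [3], including convex functions [9]. For convex and Lipschitz regression, see also the recent paper [19]. Al-Ghattas [2] showed that tightening a correct convex constraint can increase the risk. We borrow from [9] the idea of comparing a signal of low local complexity with a nearby signal of high local complexity. Fitting the noise along antichains comes from [8]. The new step is a local modification that fits the noise better and, by a majorization argument, increases no penalty of the form (2).

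The paper is organized as follows. Section 2 collects estimates for upper sets and for problem (3). The lower bound for all pairwise penalties is proved in section 3. Section 4 treats quadratic penalties and shows how to avoid the loss. Section 5 is devoted to the linear response function, and section 6 concludes.

## 2 Upper sets and quadratic smoothers

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $q$, and $N$ is sufficiently large. We write $A\asymp B$ if $cB\le A\le CB$, and set $\epsilon(U)=\sum_{i\in U}\epsilon_i$.

A subset $U$ of a box is an *upper set* if its indicator is monotonic. The square $[1,m]^2$ has $\binom{2m}{m}\le4^m$ upper sets. By slicing, $[1,m]^p$ has at most $4^{m^{p-1}}$ upper sets for $p\ge2$. The next lemma is a standard chaining argument, based on the approximation by cells used in [7].

**Lemma 1** *Let $d\ge3$ and $m^{-2}\le\eta\le2$. If $\mathcal U$ is a family of upper sets of $[1,m]^d$ with $\log|\mathcal U|\le\eta m^{d-1}$, then*

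$$\mathbb E\max_{U\in\mathcal U}|\epsilon(U)|\le C\eta^{1/4}m^{d-1}.$$

*In particular, the maximum $W$ of $|\epsilon(U)|$ over all upper sets satisfies $\mathbb EW\le Cm^{d-1}$.*

**Proof.** For $s=1,2,4,\dots$, partition the cube into nested cells of side $s$, truncated at the boundary. Let $U^s$ be the union of the cells contained in $U$. Then $U^1=U$, and $U^{2s}$ is determined by $U^s$. The cells of $U^s$ form an upper set of the coarse lattice.

On each line of cells in the direction $(1,\dots,1)$, at most one cell meets both $U$ and its complement. Hence $|U^s\setminus U^{2s}|\le Csm^{d-1}$ for $s<m$. The number of possible sets $U^s\setminus U^{2s}$ is at most $\exp(Cm^{d-1}\min\{\eta,s^{-2}\})$. For $s\ge m$, the set $U^s$ is empty or is the whole cube.

The expected maximum absolute value of $M$ centred normal variables with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log 2M}$. Summing over dyadic $s$, we get

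$$\mathbb E\max_{U\in\mathcal U}|\epsilon(U)|\le m^{d/2}+Cm^{d-1}\sum_s\min\{\sqrt{s\eta},\,s^{-1/2}\}\le C\eta^{1/4}m^{d-1}.\qquad ∎$$

By Gaussian concentration, each of these maxima has variance at most $m^d$, and exceeds its mean by $y$ with probability at most $\exp(-y^2/(2m^d))$.

We shall also use [8, Proposition 5]. Let $\Pi$ be the Euclidean projection onto the monotonic cone of a $d$-dimensional box whose sides lie between $r\ge2$ and $2r$. That proposition gives $\mathbb E\|\Pi\epsilon\|\le Cr^{d/2-1}\log^4r$. Since the variance of $\|\Pi\epsilon\|$ is at most one,

$$\mathbb E\|\Pi\epsilon\|^2\le Cr^{d-2}\log^8r. \tag{4}$$

Recall that $\langle\epsilon,y\rangle\le\|\Pi\epsilon\|\,\|y\|$ for every $y$ in the cone.

Consider now problem (3), and denote its solution by $x^*=x^*(a)$. Set $Q=I+\mu L^q$ and $S=Q^{-1}$. The unconstrained solution is $Sa$. The eigenvectors of $L$ are the products $\prod_k\cos(\pi j_k(i_k-\frac12)/N)$, where $j\in[0,N-1]^d$. The corresponding eigenvalues are $\sum_k4\sin^2(\pi j_k/2N)\asymp\|j\|^2/N^2$.

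**Lemma 2** *Let $\lambda=\mu^{1/q}$.*

*(i) $\|x^*(a)-x^*(a')\|^2\le(a-a')^TS(a-a')$.*

*(ii) For $\tau\ge0$, the matrices $e^{-\tau L}$ and $(I+\tau L)^{-1}$ map $K$ into $K$.*

*(iii) If $1\le\lambda\le N^2$ and $p\in\{1,2\}$, then $n^{-1}\operatorname{tr}S^p\asymp\lambda^{-\min\{pq,\,d/2\}}$, except that the upper bound has an extra factor $\log N$ when $2pq=d$.*

*(iv) For $\theta\in\Theta$, both $|x^*(\theta)-\theta|_n^2$ and $|S\theta-\theta|_n^2$ are at most $C\min\{1,\lambda/N^2\}$.*

*(v) If $\lambda\ge4$, the worst-case risks of $x^*$ and $Sa$ over $\Theta$ are at least $c\min\{1,\lambda/N^2\}$.*

**Proof.** The vector $x^*(a)$ is the projection of $Sa$ onto $K$ in the norm defined by $Q$. Projections are non-expansive and $Q\succeq I$, which gives (i).

Let $D_k$ take differences in direction $k$. Then $D_kL=L^{(k)}D_k$, where $L^{(k)}$ is a grid Laplacian with Dirichlet conditions in direction $k$. Its off-diagonal entries are non-positive, so $e^{-\tau L^{(k)}}$ has non-negative entries. Thus $e^{-\tau L}$ preserves $K$. The matrix $(I+\tau L)^{-1}$ is an average of such matrices, which proves (ii).

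Statement (iii) follows by summing $(1+(\lambda\|j\|^2/N^2)^q)^{-p}$ separately over $\|j\|\le N/\sqrt\lambda$ and over the other $j$.

For (iv), take $a=\theta$ and evaluate the objective at the feasible point $e^{-\lambda L}\theta$. Since $(1-e^{-y})^2+y^qe^{-2y}\le Cy$ for $y\ge0$, the value is at most $C\lambda\theta^TL\theta\le Cn\lambda/N^2$. A suitable constant vector gives the bound $Cn$.

For (v), let $j=\lceil N/\sqrt\lambda\rceil$ and $u_i=(2\pi j)^{-1}\cos(\pi j(i_1-\frac12)/N)$. Both signals $\theta_i^\pm=i_1/(2N)\pm u_i$ belong to $\Theta$, and $u^TSu\le\|u\|^2/5$. By (i), the estimates computed from $\theta^++\epsilon$ and $\theta^-+\epsilon$ are within $\|u\|$ of each other. The same is true without constraints. The signals are $2\|u\|$ apart, so one of the two errors is at least $\|u\|/2$. Finally, $|u|_n^2\asymp j^{-2}$. ∎

## 3 Pairwise penalties

The following result allows us to compare two vectors under all convex penalties at once.

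**Lemma 3** *Let $b,b',y\in R^m$ and $\beta>0$. Suppose that $|y_i|\le\beta$, that each $b_i'$ lies between $b_i$ and $y_i$, and that*

$$\sum_ib_i'=\sum_ib_i,\qquad\sum_i|b_i-b_i'|\ge4\beta m.$$

*Then $\sum_i\varphi(b_i')\le\sum_i\varphi(b_i)$ for every convex $\varphi:R\to(-\infty,\infty]$.*

**Proof.** We claim that $\sum_i|b_i'-s|\le\sum_i|b_i-s|$ for every real $s$. If $s>\beta$, then $(b_i'-s)_+\le(b_i-s)_+$ for each $i$, and the claim follows from the equality of the sums. The case $s<-\beta$ is symmetric. If $|s|\le\beta$, then

$$|b_i-s|-|b_i'-s|\ \ge\ |b_i-y_i|-|b_i'-y_i|-2|y_i-s|\ \ge\ |b_i-b_i'|-4\beta,$$

and we sum over $i$.

By the Hardy–Littlewood–Pólya theorem [12], the claim and the equality of the sums imply that $b'=Pb$ for a doubly stochastic matrix $P$. Jensen's inequality completes the proof. ∎

Define, for $t\in R^d$,

$$\ell(t)=\frac{t_1+\dots+t_d}{d+1},\qquad h(t)=\min\{0,t_1,\dots,t_d\},\qquad g=\ell-h.$$

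Since $g(t)$ is the mean of $0,t_1,\dots,t_d$ minus their minimum,

$$\|t\|_\infty/(d+1)\le g(t)\le2\|t\|_\infty. \tag{5}$$

The function $h$ has a corner at the origin. We now show that no fit can reproduce such a corner on a cube of side $c\sqrt N$.

Let $B=[-r,r]^d$ and $z+B\subseteq V$. We say that $x$ is *$\eta$-close to the corner* at a height $x_0\in R$ if

$$|N(x_{z+i}-x_0)-h(i)|\le\eta r,\qquad\forall i\in B.$$

**Lemma 4** *There are $\eta,c_0\in(0,1)$, depending only on $d$, with the following property. Let $N^{1/4}\le r\le c_0\sqrt N$, and let $\theta$ be $\eta$-close to the corner at height $x_0$. Then, with probability at least $1-n^{-2}$, no fit of range $r/2$ is $\eta$-close to the corner at that height.*

**Proof.** By translation, assume that $z=0$ and $x_0=0$. Let $x$ be a fit that is $\eta$-close to the corner. We shall construct a feasible $x'$ with a smaller objective value.

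*The modification.* Set $\rho=r/(8(d+1))$, and require $\eta r\le\rho/4$. Let $\xi_i=1$ if $\epsilon_i>0$, and $\xi_i=0$ otherwise. For a constant $\beta\le1/(d+1)$ chosen below, define on $B$

$$X=Nx,\qquad Y=\ell-\rho+\beta\xi,\qquad u=(X-Y)_+ .$$

Extend $u$ by zero, and set $x'=x-u/N$. For large $N$, we have

$$\rho/2-g\le X-Y\le5\rho/4-g.$$

By (5), $u$ vanishes unless $\|i\|_\infty<r/4$. Moreover, $u\ge\rho/4$ on the cube $B'=\{i:\|i\|_\infty\le\rho/8\}$, and $|B'|\ge cr^d$.

The vector $Y$ is monotonic, and hence so is $Nx'=\min\{X,Y\}$ on $B$. Every pair of points at distance at most $r/2$ that meets the support of $u$ lies in $B$. In particular, $x'\in K$.

*The penalty does not increase.* Fix $v$ with $0<\|v\|_\infty\le r/2$. For all $i$ such that $i,i+v\in B$, let $b_i$, $b_i'$ and $y_i$ be the increments from $i$ to $i+v$ of $X-\ell$, $X-u-\ell$ and $Y-\ell$, respectively. Then $|y_i|\le\beta$. Also, $b_i'$ lies between $b_i$ and $y_i$, because $X-u-Y=\min\{X-Y,0\}$ is a non-decreasing, 1-Lipschitz function of $X-Y$.

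The differences $b_i-b_i'=u_{i+v}-u_i$ sum to zero. Each progression $i+\mathbb Zv$ has at most $2r+1$ points in $B$, and $u$ vanishes at the first of them. The variation of $u$ along it is therefore at least the sum of its values divided by $2r+1$. Hence

$$\sum_i|b_i-b_i'|\ge\frac{\rho|B'|}{4(2r+1)}\ge c_1|B|,$$

where $c_1$ depends only on $d$. Choose $\beta=\min\{c_1/4,\,1/(d+1)\}$. We apply Lemma 3 to $\varphi(s)=\varphi_v((s+\ell(v))/N)$ and sum over $v$. This gives $\Phi(x')\le\Phi(x)$ for every pairwise penalty of range $r/2$.

*The residual decreases.* Since $u\le r$ and $N|x-\theta|\le2r$ on $B$,

$$\|x'-a\|^2-\|x-a\|^2\le\frac{Cr^{d+2}}{N^2}+\frac2N\langle\epsilon,u\rangle. \tag{6}$$

Let $Z=\min\{X,\ell-\rho\}$ on $B$. Then $u=(X-Z)-(\min\{X,Y\}-Z)$. The second bracket is non-negative, vanishes where $\epsilon_i\le0$, and equals $\beta\xi$ on $B'$. Consequently,

$$\langle\epsilon,u\rangle\le\int_{-2r}^{\eta r}\bigl[\epsilon(\{X>s\})-\epsilon(\{Z>s\})\bigr]ds-\beta\sum_{i\in B'}(\epsilon_i)_+ . \tag{7}$$

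Let $s<-\eta r$. The upper set $\{X>s\}$ contains every point of $B$ whose coordinates all exceed $s+\eta r$. It contains no point with a coordinate at most $s-\eta r$. It is therefore determined by the integer parts of $s\pm\eta r$ and by its traces on at most $d(2\eta r+1)$ coordinate hyperplanes. Each trace is an upper set in dimension $d-1$, so it has at most $4^{(2r+1)^{d-2}}$ possible values. The set $\{Z>s\}$ is the intersection of $\{X>s\}$ with one of at most $Cr$ half-spaces.

All these sets thus belong to one deterministic family $\mathcal U$ with $\log|\mathcal U|\le C\eta r^{d-1}$. Let $W$ be the maximum of $|\epsilon(U)|$ over all upper sets of $B$. For any fixed small $\eta$, Lemma 1 and Gaussian concentration give

$$\max_{U\in\mathcal U}|\epsilon(U)|\le C\eta^{1/4}r^{d-1},\qquad W\le Cr^{d-1},\qquad\sum_{i\in B'}(\epsilon_i)_+\ge|B'|/4$$

with probability at least $1-n^{-2}$, when $N$ is large. This event depends on neither $x$ nor $\Phi$.

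In (7), we use the first bound for $s<-\eta r$ and the second for $|s|\le\eta r$. The result is

$$\langle\epsilon,u\rangle\le C\eta^{1/4}r^d-\beta|B'|/4.$$

Since $\beta$ and $B'$ do not depend on $\eta$, we can fix $\eta$ so that this is at most $-c_2r^d$. The right-hand side of (6) is then at most $(r^d/N)(Cr^2/N-2c_2)$, which is negative if $c_0$ is small. This contradicts the optimality of $x$. ∎

We can now prove the main result. The use of a separate slab for each scale in part (b) also appears, for convex regression, in [20].

**Theorem 5** *Let $d\ge3$. There are positive constants $c,\gamma,N_0$, depending only on $d$, such that the following statements hold.*

*(a) For each $N\ge N_0$, there is a Lipschitz response function $\chi$, with all partial derivatives between $\gamma$ and $1$ almost everywhere, such that, with probability at least $1-1/n$, every fit $x$ of range $c\sqrt N$ satisfies*

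$$|x-\theta|_n^2\ge c\,n^{-1/d}.$$

*(b) There is one such $\chi$, independent of $N$, for which the same holds for all $N\ge N_0$ with the bound $c\,n^{-1/d}/\log^2n$.*

**Proof.** Take a finite or countable family of cubes in the unit cube, with disjoint interiors, centres $y$ and half-sides $\sigma_y$. Define

$$\psi(t)=\ell(t)+\sum_y\Bigl(\frac{\sigma_y}{d+1}-g(t-y)\Bigr)_+,\qquad\chi=\Bigl(1-\frac\eta{16}\Bigr)\psi+\frac\eta{16}\,\ell.$$

By (5), each summand vanishes outside its own cube. Inside that cube, $\psi$ is the maximum of $\ell$ and a translate of $h$. Hence $\chi$ is Lipschitz, with partial derivatives between $\gamma=\eta/(16(d+1))$ and $1$. For $\|t-y\|_\infty\le\sigma_y/(2(d+1))$, we have

$$\chi(t)=\chi(y)+h(t-y)+\tfrac{\eta}{16}\,g(t-y).$$

Consider a cube whose half-side $\sigma$ lies between $c_0/(4\sqrt N)$ and $c_0/\sqrt N$. Let $z$ be a lattice point nearest to $Ny$, and let $r=\lfloor\sigma N/(8(d+1))\rfloor\asymp\sqrt N$. Then $\theta$ is $\eta/2$-close to the corner on $z+B$, at height $\chi(y)$. By Lemma 4, with probability at least $1-n^{-2}$, every fit $x$ of range $r/2$ has a point $i\in z+B$ with $|x_i-\theta_i|\ge\eta r/(2N)$.

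Suppose that $x_i>\theta_i$. Since $x\in K$ and $\theta\in\Theta$, we have $x_{i+v}-\theta_{i+v}\ge\eta r/(4N)$ for all $v$ with $0\le v_k\le\eta r/(4d)$. If $x_i<\theta_i$, we use the points $i-v$ instead. In both cases these points belong to the cube under consideration, which thus contributes at least $cr^{d+2}/N^2$ to $\|x-\theta\|^2$.

If the cubes of half-side $\sigma$ have total volume $\nu$, a union bound now gives

$$|x-\theta|_n^2\ge c\,\nu/N$$

for all fits of range $r/2$, with probability at least $1-1/n$.

For (a), tile the unit cube with $\sigma=1/(2\lceil\sqrt N/c_0\rceil)$. For (b), and for every large $j$, pack the slab $1/(j+1)\le t_1\le1/j$ with cubes of half-side $2^{-j}$ and total volume at least $c/j^2$. For each large $N$, some $j\asymp\log N$ gives a half-side in the required range. ∎

The improved vector $x'$ in Lemma 4 does not depend on $\Phi$. The theorem therefore also applies when the penalty is replaced by any number of constraints $\Phi_k(x)\le C_k$, with each $\Phi_k$ of the form (2) and of range $c\sqrt N$.

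Translation invariance of the penalty cannot be dropped, as the next example shows.

**Example 1.** Partition the grid, as a product, into boxes with sides of order $s=N^{2/(d+2)}$. In (1), let $\mu_{ij}=\infty$ inside the boxes and $\mu_{ij}=0$ between them. The solution is the projection of the vector of box means onto the monotonic vectors that are constant on boxes. The box means of $\theta$ form such a vector. Hence the risk is at most $C(s^2/N^2+s^{-d})\asymp n^{-2/(d+2)}$. This choice is minimax, but it produces a step function.

## 4 Quadratic penalties

For the SMR problem, the lower bound of Theorem 5 is sharp, and the worst-case risk can be found for every $\mu$.

**Theorem 6** *Let $d\ge3$ and $q=1$. Uniformly in $\mu\ge0$, the solution to (3) satisfies*

$$\sup_{\theta\in\Theta}R(x^*,\theta)\asymp\min\{1,\ N^{-1}+\mu N^{-2}\}.$$

**Proof.** The lower bound follows from Theorem 5 and Lemma 2(v). The upper bound $C$ follows from Lemma 2(i) and (iv).

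For the remaining bound, add a constant to $\theta$ so that $0\le\theta\le d$. Write $x^*$ as the sum of its truncation to this interval, $(x^*-d)_+$ and $\min\{x^*,0\}$. The inner product of $\epsilon$ with the first vector is at most $dW$, where $W$ refers to the upper sets of $V$. The other two vectors lie in $K$ and have norms at most $\|x^*-\theta\|$. Comparing the objective values at $x^*$ and $\theta$, we obtain

$$\|x^*-\theta\|^2\le\mu\theta^TL\theta+2dW-2\langle\epsilon,\theta\rangle+4\|\Pi\epsilon\|\,\|x^*-\theta\|.$$

The last term is at most $8\|\Pi\epsilon\|^2+\frac12\|x^*-\theta\|^2$. It remains to take expectations and use Lemma 1, (4) and $\theta^TL\theta\le dn/N^2$. ∎

Thus smoothing leaves the order of the worst-case risk unchanged for $\mu\le N$, and increases it for larger $\mu$.

Moderately unequal parameters do not help either. Suppose that the grid edges have deterministic parameters $\mu\le\mu_{ij}\le\Lambda\mu$, with $\Lambda$ fixed. In Lemma 4, each increment of $\min\{X,Y\}$ lies between those of $X$ and $Y$. Hence the penalty grows by at most $C\Lambda\mu r^d/N^2$, and the proof goes through if $\Lambda\mu\le cN$. Otherwise, the proof of Lemma 2(v) applies, because $Q\succeq I+\mu L$. In both cases the worst-case risk is at least $c/(\Lambda N)$ for large $N$.

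We turn to penalties of higher order. The unconstrained part of the next theorem is a routine computation, included for comparison.

**Theorem 7** *Let $d\ge3$ and $q\ge1$. Set $\kappa=\min\{q,d/2\}$ and $\kappa'=\min\{2q,d/2\}$. Then*

$$\frac{c\,N^{-2\kappa/(\kappa+1)}}{\log^8N}\le\inf_{\mu\ge0}\ \sup_{\theta\in\Theta}R(x^*,\theta)\le CN^{-2\kappa/(\kappa+1)}\log N,$$

$$c\,N^{-2\kappa'/(\kappa'+1)}\le\inf_{\mu\ge0}\ \sup_{\theta\in\Theta}R(Sa,\theta)\le CN^{-2\kappa'/(\kappa'+1)}\log N.$$

*The logarithms in the upper bounds can be omitted unless $2q=d$ and $4q=d$, respectively.*

**Proof.** By Lemma 2(i) and (iv),

$$R(x^*,\theta)\le C\lambda/N^2+2n^{-1}\operatorname{tr}S,\qquad R(Sa,\theta)\le C\lambda/N^2+n^{-1}\operatorname{tr}S^2.$$

The upper bounds follow from Lemma 2(iii), with $\lambda=N^{2/(\kappa+1)}$ and $\lambda=N^{2/(\kappa'+1)}$, respectively. Since $R(Sa,\theta)\ge n^{-1}\operatorname{tr}S^2$, parts (iii) and (v) of that lemma give the lower bound for $Sa$.

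Every estimator has worst-case risk at least $cN^{-2d/(d+2)}$. To see this, start from $\theta_i=\sum_ki_k/(2N)$. Add tent functions of slope $1/(2N)$ and arbitrary signs on disjoint cubes of side $\lceil N^{2/(d+2)}\rceil$. Each tent has Euclidean norm of order one, so Assouad's lemma [18] applies. This settles the case $\kappa=d/2$. Theorem 5 settles the case $q=1$.

Let now $q\ge2$ and $\mu_0=N^{2q/(q+1)}$. It suffices to prove the lower bound $c/(\mu_0\log^8N)$. For $\mu\ge\mu_0$, it follows from Lemma 2(v). Assume that $\mu\le\mu_0$. For small constants $c_1$ and $c_2$, set

$$p=c_1/\mu_0,\qquad r=\lfloor c_2p^{-1/2}\rfloor,\qquad f(j)=-pN\cos\bigl(\pi(j-\tfrac12)/N\bigr).$$

The increments of $f$ lie between $0$ and $\pi p$, and they are at least $p$ for $N/4\le j\le3N/4$.

Partition $[1,N]$ into segments with lengths between $r$ and $2r$. On each segment, let $\bar f$ equal the value of $f$ at its first point. Let $\tilde f$ be obtained from $\bar f$ by spreading each jump linearly over the next $\lceil2\pi prN\rceil$ points. These points form a fraction at most $CN^{-1/3}$ of a segment. Define

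$$y_i=\sum_kf(i_k),\qquad\bar\theta_i=\sum_k\bar f(i_k),\qquad\theta_i=\sum_k\tilde f(i_k).$$

Then $\theta\in\Theta$, and

$$|y-\theta|_n^2\le Cc_2^2\,p,\qquad|\theta-\bar\theta|_n^2\le CpN^{-1/3}. \tag{8}$$

Let $\xi_i=1$ if $\epsilon_i>0$ and all coordinates of $i$ lie between $N/3$ and $2N/3$, and let $\xi_i=0$ otherwise. Then $y'=y+p\xi$ belongs to $K$, and $\mathbb E\langle\epsilon,y'\rangle\ge cpn$. The vector $y$ is an eigenvector of $L$ with eigenvalue at most $\pi^2/N^2$. Hence $\mu y'^TL^qy'\le C\mu p^2n\le Cc_1pn$.

Comparing the objective values at $x^*$ and $y'$, we get

$$2\langle\epsilon,x^*\rangle\ge2\langle\epsilon,y'\rangle-\|y'-\theta\|^2-\mu y'^TL^qy'.$$

If $c_1$ and $c_2$ are small, it follows that $\mathbb E\langle\epsilon,x^*-\bar\theta\rangle\ge cpn$.

On the other hand, $x^*-\bar\theta$ is monotonic on each box of the product partition. By (4) and the Cauchy–Schwarz inequality,

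$$cpn\le\bigl(Cnr^{-2}\log^8N\bigr)^{1/2}\bigl(\mathbb E\|x^*-\bar\theta\|^2\bigr)^{1/2}.$$

Thus $\mathbb E|x^*-\bar\theta|_n^2\ge cp/\log^8N$. By (8), the same bound holds for $R(x^*,\theta)$, with a smaller $c$. ∎

The loss can be avoided by taking $q>d/2$. It can also be avoided by smoothing first and then solving an ordinary MR problem. This two-step method is well known [6, 10]. On a lattice, its second step preserves smoothness, by the invariance criterion of [13]. We include the short argument.

**Lemma 8** *Let $x$ be the Euclidean projection of $y$ onto $K$. Then $x^TLx\le y^TLy$, and $\|x-\theta\|\le\|y-\theta\|$ for all $\theta\in K$.*

**Proof.** The second statement holds for any projection onto a convex set. By Lemma 2(ii), $\langle y-x,\,e^{-\tau L}x-x\rangle\le0$ for $\tau>0$. Dividing by $\tau$ and letting $\tau\to0$, we get $x^TLx\le y^TLx$. The Cauchy–Schwarz inequality gives the first statement. ∎

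For $q>d/4$ and a suitable $\mu$, the projection of $Sa$ onto $K$ is therefore monotonic, no rougher than $Sa$ as measured by $x^TLx$, and minimax over $\Theta$.

## 5 A linear response function

The signals of section 3 have many corners. We now show that the constraints are harmful even for a linear response function that does not depend on one of the variables.

**Theorem 9** *Let $d\ge4$, $q=1$ and $\chi(t)=t_1+\dots+t_{d-1}$. Then*

$$\frac{c\,N^{-3/2}}{\log^6N}\le\inf_{\mu\ge0}R(x^*,\theta)\le CN^{-3/2}\log^3N,\qquad\inf_{\mu\ge0}R(Sa,\theta)\le CN^{-12/7}\log N.$$

**Proof.** *The bias.* Let $x^0=S\theta$ and $b(\mu)=|x^0-\theta|_n^2$. In one dimension, $L$ maps the vector $(j/N)$ to $(e_N-e_1)/N$. Expanding in eigenvectors, we obtain

$$b(\mu)=\frac{8(d-1)\mu^2}{N^4}\sum_{j<N,\ j\text{ odd}}\frac{\cos^2(\pi j/2N)}{(1+4\mu\sin^2(\pi j/2N))^2}.$$

This function is non-decreasing, and $b(\mu)\asymp\mu^{3/2}/N^3$ for $1\le\mu\le N^2$. Together with Lemma 2(iii), the choice $\mu=N^{6/7}$ gives the bound for $Sa$.

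By Lemma 2(ii), $x^0\in K$. The vector $z=x^*-x^0$ minimizes

$$F(z)=z^TQz-2\langle\epsilon,z\rangle\qquad\text{s.t. }x^0+z\in K.$$

In this proof, a *line* is a lattice line in direction $d$. Both $\theta$ and $x^0$ are constant on lines, so $z$ is non-decreasing on them. Let $\bar z$ be the vector of line means of $z$, and let $T^2=\mathbb E|z-\bar z|_n^2$. Then

$$T^2\le R(x^*,\theta),\qquad T^2\le\mathbb E|z|_n^2.$$

Assume for now that $\mu\le N^2$, and set $m=\max\{\mu,N^{2/3}\}$ and $G=1/(N\sqrt m)$.

*An upper bound for $F$.* The increments $\delta_j$ of $x^0$ in a direction $k<d$ solve $(I+\mu\Delta)\delta=1/N$, where $\Delta$ is the Dirichlet Laplacian on $[1,N-1]$. The matrix $I+\mu\Delta$ has a non-negative inverse, and it maps $j(N-j)$ to $j(N-j)+2\mu\le3N^2$. Hence $\delta_j\ge j(N-j)/(3N^3)$.

Let $M=\lfloor N/\sqrt m\rfloor$ and $A=c_1/(m\sqrt M)$, so that $A\le2c_1/N$. Cut each line into consecutive segments of length $M$, with a possibly shorter last one. Let $\xi_i=1$ if $i$ lies in a segment of length $M$ with a positive sum of errors, and $i_1,\dots,i_{d-1}$ all lie between $N/3$ and $2N/3$. Let $\xi_i=0$ otherwise.

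For small $c_1$, the vector $z_i'=A(\lceil i_d/M\rceil+\xi_i)$ is feasible. It satisfies $z'^TQz'\le CnA^2m$ and $\mathbb E\langle\epsilon,z'\rangle\ge cnA/\sqrt M$. Decreasing $c_1$ if necessary, we get

$$\mathbb EF(z)\le\mathbb EF(z')\le-cnG. \tag{9}$$

*A lower bound for $F$.* Let $1\le\sigma\le\sqrt m$ and $\tau=\sigma/\sqrt m$. For $s=1,2,4,\dots$, the *zone* $s$ consists of those $j\in[1,N]$ with $s\le\min\{j,N+1-j\}<2s$. Cut each zone into at most $C/\tau$ segments of length at most $\max\{1,\tau s\}$. This gives $J\le C\tau^{-1}\log N$ segments on each line. Let $P$ be the operator of averaging over these segments.

Let $y$ be a non-decreasing sequence on a line, with mean $\bar y$. Then $|y_j-\bar y|\le\|y-\bar y\|/\sqrt s$ in zone $s$. The oscillations of $y$ over the segments of that zone therefore sum to at most $4\|y-\bar y\|/\sqrt s$.

Let $H$ be the maximum of $|\epsilon(U)|/\sqrt{|U|}$ over all sets $U$ of consecutive points of a line, so that $\mathbb EH^2\le C\log N$. By summation by parts, a segment of length $l>1$ contributes to $\langle(I-P)\epsilon,y\rangle$ at most $2H\sqrt l$ times the oscillation of $y$ on it. Singletons contribute nothing. A whole line thus contributes at most $CH\sqrt\tau\,\|y-\bar y\|\log N$. Summing over the lines by the Cauchy–Schwarz inequality, we find

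$$\mathbb E\langle(I-P)\epsilon,z\rangle\le Cn(\sigma G)^{1/2}\,T\log^{3/2}N. \tag{10}$$

Next, we claim that

$$\mathbb E\bigl[2\langle P\epsilon,z\rangle-\tfrac12z^TQz\bigr]\le CnG\sigma^{-1/2}\log N. \tag{11}$$

Suppose first that $\mu\ge N^{2/3}$. Let $L'$ be the grid Laplacian in the first $d-1\ge3$ directions. Then $Q\succeq(I+\mu L')\otimes I$. Maximizing over all $z$ and using Lemma 2(iii) in dimension $d-1$, we bound the left-hand side of (11) by

$$2J\operatorname{tr}(I+\mu L')^{-1}\le CJN^{d-1}/\mu\le CnG\sigma^{-1}\log N.$$

Suppose now that $\mu<N^{2/3}$. We have $\mathbb E\langle P\epsilon,z\rangle=\mathbb E\langle P\epsilon,x^*\rangle$. Also, $\|x^*\|_\infty\le\|a\|_\infty$, because truncation preserves $K$ and increases neither term of the objective.

Fix one of the $J$ segments of $[1,N]$, of length $l$. Its contribution to $\langle P\epsilon,x^*\rangle$, over all lines, is $\sqrt l$ times the inner product of a standard normal vector on $[1,N]^{d-1}$ with a monotonic vector bounded by $\|a\|_\infty$. This inner product is at most $3\|a\|_\infty W$, where $W$ refers to the upper sets of $[1,N]^{d-1}$. By Lemma 1 and concentration, $\mathbb EW^2\le CN^{2d-4}$. Moreover, $\mathbb E\|a\|_\infty^2\le C\log N$, and the numbers $\sqrt l$ sum to at most $\sqrt{JN}$. Hence

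$$\mathbb E\langle P\epsilon,z\rangle\le CN^{d-2}\sqrt{JN\log N}\le CnN^{-4/3}\sigma^{-1/2}\log N.$$

Since $G=N^{-4/3}$ in this case, (11) is proved.

From (10) and (11), we obtain

$$n^{-1}\mathbb EF(z)\ge\tfrac12\mathbb E|z|_n^2-C(\sigma G)^{1/2}\,T\log^{3/2}N-CG\sigma^{-1/2}\log N. \tag{12}$$

*Conclusion.* We combine (9) with (12) twice. First take $\sigma$ to be a large multiple of $\log^2N$, and then take $\sigma=1$. This gives

$$R(x^*,\theta)\ge T^2\ge cG/\log^5N,\qquad\mathbb E|z|_n^2\le CG\log^3N. \tag{13}$$

For $\mu\le N\log^2N$, the first inequality is the required lower bound. For larger $\mu$, we use

$$R(x^*,\theta)\ge b(\mu)/2-\mathbb E|z|_n^2.$$

If $N\log^2N\le\mu\le N^2$, the second inequality in (13) shows that $\mathbb E|z|_n^2\le Cb(\mu)/\log N$. If $\mu>N^2$, then $b(\mu)\ge c$, while $\mathbb E|z|_n^2\le n^{-1}\operatorname{tr}S\le C/N^2$ by Lemma 2. In both cases, the risk is at least $cN^{-3/2}$.

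Finally, for $\mu=N$, the risk is at most $2b(N)+2\mathbb E|z|_n^2\le CN^{-3/2}\log^3N$. ∎

## 6 Conclusions

On lattices of dimension three or more, the SMR of [4] with equal penalty parameters does not improve the worst-case rate of the MR over monotonic Lipschitz functions. The quadratic form of the penalty is not the reason. The same lower bound holds simultaneously for all convex, translation-invariant pairwise penalties of range $c\sqrt N$, however they are chosen. A monotonic vector can fit more of the noise where it is strictly increasing in every direction, and this pulls the fit away from the response function.

The minimax rate can be recovered in three ways: by a penalty of order $q>d/2$, by smoothing with order $q>d/4$ before the MR step, or by the strongly inhomogeneous parameters of Example 1. The second way needs only a linear smoother and an existing MR algorithm.

Our proofs use the lattice structure and the Gaussian noise model. We expect a similar lower bound for scattered observations with penalties on neighbourhood graphs, but we have not proved it. It also remains open whether some choice of the parameters $\mu_{ij}$ in (1), made without looking at the data, gives the minimax rate together with a fit that is not close to a step function.
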